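\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage[margin=1.1in]{geometry}
\usepackage[allcolors=blue,colorlinks=true]{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\fa}{\mathfrak a}
\newcommand{\df}{\,\mathrm d}
\DeclareMathOperator{\Div}{div}

\begin{document}

\title{An elementary proof of null controllability for a fully degenerate parabolic equation on the square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the equation $\partial_t\varphi-\Div(x_2^\alpha\nabla\varphi)=f$ on $(0,1)^2$, with $\alpha\in(0,1)$ and Dirichlet boundary conditions. Yang, Gu and Zhou showed that it is null controllable from every non-empty open rectangle in every positive time. We give a short, self-contained proof of their theorem that uses no Carleman estimate, no auxiliary elliptic or wave equation, and no eigenfunctions of the degenerate operator. Repeated averaging in time turns the first $N$ Fourier modes in $x_1$ into a finite system of ordinary differential equations in $x_2$. Gronwall's inequality applies to this system up to the degenerate side, because $x_2^{-\alpha}$ is integrable. A telescoping sum then gives observability.
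\end{abstract}

\section{Introduction}

Null controllability of uniformly parabolic equations from arbitrary open sets was proved by Lebeau and Robbiano \cite{LR} and by Fursikov and Imanuvilov \cite{FI}, in both cases through Carleman estimates. Such estimates were later adapted to one-dimensional degenerate equations \cite{CMV} and to Grushin equations \cite{BCG}, where the diffusion vanishes in one direction only.

Yang, Gu and Zhou \cite{YGZ} recently treated a model in which it vanishes in all directions along one side of the domain:
\begin{equation}\label{eq:main}
\begin{cases}
\partial_t\varphi-\Div(w\nabla\varphi)=f & \text{in }\Omega\times(0,T),\\
\varphi=0 & \text{on }\partial\Omega\times(0,T),\\
\varphi(0)=\varphi^0 & \text{in }\Omega.
\end{cases}
\end{equation}
Here $\Omega=\Lambda^2$ with $\Lambda=(0,1)$, and $w(x)=x_2^\alpha$ with $\alpha\in(0,1)$. The control $f$ acts on a rectangle
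\begin{equation}\label{eq:omega}
\omega=(a_1,b_1)\times(a_2,b_2),\qquad 0<a_i<b_i<1.
\end{equation}
Their main theorem \cite[Theorem 3.6]{YGZ} states that every $\varphi^0\in L^2(\Omega)$ can be driven to zero in any time $T>0$, with $\|f\|_{L^2(\omega\times(0,T))}\le C(\alpha,\omega,T)\|\varphi^0\|_{L^2(\Omega)}$. Most of their proof is devoted to a degenerate Carleman estimate for each Fourier mode in $x_1$, with explicit dependence on the frequency. Obstructions to null controllability for $\alpha\in[1,2)$ are given in \cite{YGSZ}.

Two other routes to this theorem are available. Liu and Wu \cite{LW} prove a sharp spectral inequality on measurable sets for a much larger class of operators. They use an elliptic extension, interior propagation of smallness, and a Carleman estimate near the degenerate boundary. Also, a change of variables turns \eqref{eq:main} into a Grushin equation with an inverse-square potential. Vanlaere \cite[Theorem 1.3 and Remark 1.4]{V} treats such equations by proving observability estimates for singular wave equations and applying the transmutation method of \cite{EZ}.

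In this paper we replace these estimates by one application of Gronwall's inequality. Write $\cA=-\Div(w\nabla\,\cdot\,)$, and suppose that $g$ contains only the first $N$ Fourier modes in $x_1$. The functions $g_j=(N^{-2}\cA)^jg$, $0\le j<n$, and their fluxes solve a first-order system in $x_2$ with source $Ng_n$. The coefficients of this system are $O(Nx_2^{-\alpha})$, whatever the value of $n$. Hence, at a cost $e^{CN}$, the norm of $g$ is bounded by the norms of the $g_j$ on $\omega$ and the norm of $g_n$. We take for $g$ an $n$-fold time average of the low modes of a free solution. Then $g$ dominates these modes at the final time, each $g_j$ is an integral of them in time, and $g_n$ is of size $2^{-n}$.

Several ingredients come from earlier work. Applying the Lebeau--Robbiano strategy to the Fourier modes in $x_1$ is the scheme of \cite{BCG,YGZ}. We use the telescoping form of this strategy due to Miller \cite{M}; see \cite{AEWZ} for versions in $L^1$. Lemma \ref{lem:decay} is a variant of an estimate in \cite[Lemma 2.6]{YGZ}, and Lemma \ref{lem:trig} is a classical inequality of Tur\'an type \cite{T}. Both are proved below. The closest precedent for our Gronwall argument is the flatness method of Martin, Rosier and Rouchon \cite{MRR}. They solve one-dimensional parabolic equations in the space variable by series of time derivatives of Gevrey functions, and allow diffusion coefficients with integrable reciprocal. Integrating a solution against a kernel in time is also the starting point of \cite{EZ}. Our kernels are the familiar convolutions of indicator functions \cite[Section 1.3]{H}.

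Section \ref{S2} fixes the functional setting and proves the two facts about Fourier modes. Section \ref{S3} contains the new part of the argument, Lemmas \ref{lem:ode} and \ref{lem:step}, and ends with the controllability result, Theorem \ref{thm:main}. With no extra work, the proof gives bounded controls of cost $\exp(C(1+T^{-1/(1-\alpha)}))$. These refinements can also be deduced from the spectral inequality of \cite{LW}, so our contribution is the proof.

\section{Preliminaries}\label{S2}

We work with real function spaces. The norm and inner product of $L^2(\Omega)$ are written $\|\cdot\|$ and $(\cdot,\cdot)$, and we set
\[
\|u\|_\omega=\int_\omega|u|\df x,\qquad\text{so that}\quad \|u\|_\omega\le\|u\|.
\]
The letter $C$ denotes positive constants that depend only on $\alpha$ and $\omega$. Since $N\in\N^*=\{1,2,\dots\}$ throughout, factors such as $CN^2$ can be absorbed into $e^{CN}$. In functions of $x_2$ alone we write $y$ for $x_2$.

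\subsection{Weighted Sobolev space and mild solutions}

The setting is that of \cite{YGZ}. Put
\[
\fa(u,v)=\int_\Omega w\nabla u\cdot\nabla v\df x.
\]
Let $H_0^1(\Omega;w)$ be the closure of $C_0^\infty(\Omega)$ in the Hilbert space of all $u\in L^2(\Omega)\cap H^1_{\rm loc}(\Omega)$ with finite norm $(\|u\|^2+\fa(u,u))^{1/2}$. It contains $H_0^1(\Omega)$, because $w\le1$. The closed form $\fa$ on $H_0^1(\Omega;w)$ defines the nonnegative self-adjoint operator
\[
\cA u=-\Div(w\nabla u),\qquad D(\cA)=\{u\in H_0^1(\Omega;w)\colon \Div(w\nabla u)\in L^2(\Omega)\}.
\]
The operators $S(t)=e^{-t\cA}$, $t\ge0$, are self-adjoint contractions. For $\varphi^0\in L^2(\Omega)$ and $f\in L^2(\omega\times(0,T))$, extended by zero, the solution of \eqref{eq:main} is the mild solution
\begin{equation}\label{eq:mild}
\varphi(t)=S(t)\varphi^0+\int_0^tS(t-s)f(s)\df s.
\end{equation}

\subsection{Separation of variables}

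For $m\in\N^*$ and $u\in L^2(\Omega)$, let
\[
X_m(x_1)=\sqrt2\sin(m\pi x_1),\qquad \mu_m=(m\pi)^2,\qquad u_m(y)=\int_\Lambda u(x_1,y)X_m(x_1)\df x_1.
\]
The formula $P_Nu=\sum_{m=1}^Nu_m(x_2)X_m(x_1)$ defines an orthogonal projection in $L^2(\Omega)$. We denote its range by $\cE_N$.

\begin{lemma}\label{lem:decay}
For every $N\in\N^*$ and $t\ge0$, the projection $P_N$ commutes with $S(t)$, and
\begin{equation}\label{eq:decay}
\|(I-P_N)S(t)u\|\le e^{-(1-\alpha)N^{2-\alpha}t}\|u\|\quad\text{for all }u\in L^2(\Omega).
\end{equation}
\end{lemma}

\begin{proof}
If $u,v\in C^1(\overline\Omega)$ vanish on $\partial\Omega$, Parseval's identity for sine and cosine series gives
\begin{equation}\label{eq:parseval}
\fa(u,v)=\sum_{m=1}^\infty\int_\Lambda y^\alpha\left(u_m'v_m'+\mu_mu_mv_m\right)\df y.
\end{equation}
By density, $P_N$ is therefore a contraction of $H_0^1(\Omega;w)$, and $\fa(P_Nu,v)=\fa(u,P_Nv)$ on this space. Hence $P_N$ commutes with $\cA$ and with $S(t)$.

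For $g\in C_0^\infty(\Lambda)$, the Cauchy--Schwarz inequality gives $g(s)^2\le\frac{s^{1-\alpha}}{1-\alpha}\int_\Lambda y^\alpha|g'|^2\df y$. We use this bound on $(0,1/N)$, and the bound $1\le N^\alpha y^\alpha$ on $(1/N,1)$, to get
\[
\int_\Lambda g^2\df y\le\frac{N^{\alpha-2}}{1-\alpha}\int_\Lambda y^\alpha\left(|g'|^2+N^2g^2\right)\df y.
\]
Take $g=u_m$ with $u\in C_0^\infty(\Omega)$, and sum over $m>N$. By \eqref{eq:parseval}, the function $v=(I-P_N)u$ satisfies $\fa(v,v)\ge(1-\alpha)N^{2-\alpha}\|v\|^2$. This extends by density to all $u\in H_0^1(\Omega;w)$. Thus the part of $\cA$ in $\cE_N^\perp$ is bounded below by $(1-\alpha)N^{2-\alpha}$, and \eqref{eq:decay} follows.
\end{proof}

\begin{lemma}\label{lem:trig}
For every $N\in\N^*$ and $c_1,\dots,c_N\in\R$, the function $p=\sum_{m=1}^Nc_mX_m$ satisfies
\[
\Big(\sum_{m=1}^Nc_m^2\Big)^{1/2}\le e^{CN}\int_{a_1}^{b_1}|p|\df x_1.
\]
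\end{lemma}

\begin{proof}
Write $p(x_1)=e^{-iN\pi x_1}q(e^{i\pi x_1})$, where $q$ is a complex polynomial of degree at most $2N$. Let $d=(b_1-a_1)/(2N+1)$ and $s\in(a_1,a_1+d)$. The nodes $z_k=e^{i\pi(s+kd)}$, $0\le k\le2N$, satisfy $|z_k-z_l|\ge2d|k-l|$. Lagrange interpolation of $q$ at these nodes yields
\[
\max_\R|p|\le\sum_{k=0}^{2N}\frac{|p(s+kd)|}{d^{2N}k!\,(2N-k)!}
\le\frac{(2/d)^{2N}}{(2N)!}\sum_{k=0}^{2N}|p(s+kd)|
\le e^{CN}\sum_{k=0}^{2N}|p(s+kd)|,
\]
since $(2N+1)^{2N}/(2N)!\le e^{2N+1}$. Now average over $s$, and note that $\sum c_m^2=\int_\Lambda p^2\df x_1\le\max|p|^2$.
\end{proof}

\section{Gronwall estimate and controllability}\label{S3}

We begin with an estimate in which time does not appear. We then apply it to time averages of a free solution, and finally sum over a sequence of time intervals.

\subsection{An estimate in the degenerate variable}

\begin{lemma}\label{lem:ode}
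Let $N,n\in\N^*$ and $g_0,\dots,g_n\in\cE_N$. Suppose that $g_j\in D(\cA)$ and $\cA g_j=N^2g_{j+1}$ for $0\le j<n$. Then
\begin{equation}\label{eq:ode}
\|g_0\|\le e^{CN}\Big(\sum_{j=0}^{n-1}\|g_j\|_\omega+\|g_n\|\Big),
\end{equation}
where $C$ depends only on $\alpha$ and $\omega$, and in particular not on $n$.
\end{lemma}

\begin{proof}
The proof has two steps.

{\it Step 1.} Gronwall's inequality on $[0,1]$.

Let $G_j(y)\in\R^N$ be the vector of the first $N$ Fourier coefficients of $g_j(\cdot,y)$. With $|\cdot|$ the Euclidean norm, we have $\|g_j\|^2=\int_\Lambda|G_j|^2\df y$. Put $M=\operatorname{diag}(\mu_1,\dots,\mu_N)$. For $j<n$, we test $\cA g_j=N^2g_{j+1}$ against the functions $X_m(x_1)\psi(x_2)\in D(\cA)$, with $\psi\in C_0^\infty(\Lambda)$. This gives
\[
-(y^\alpha G_j')'+y^\alpha MG_j=N^2G_{j+1}\quad\text{in }\mathcal D'(\Lambda).
\]
So the flux $F_j=N^{-1}y^\alpha G_j'$ belongs to $H^1(\Lambda;\R^N)$, and almost everywhere
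\begin{equation}\label{eq:system}
|G_j'|=Ny^{-\alpha}|F_j|,\qquad |F_j'|\le N\left(\pi^2|G_j|+|G_{j+1}|\right).
\end{equation}
Since $y^{-\alpha}$ is integrable, both $F_j$ and $G_j$ are absolutely continuous on $[0,1]$. The same is then true of
\[
E=\sum_{j=0}^{n-1}\left(|G_j|+|F_j|\right).
\]
Summing \eqref{eq:system} over $j$, and using $\pi^2+1<11$ and $y^{-\alpha}\ge1$, we find
\[
|E'|\le11Ny^{-\alpha}E+N|G_n|\quad\text{a.e. in }\Lambda.
\]
Gronwall's inequality, applied on each side of an arbitrary point $y_0\in\Lambda$, gives
\begin{equation}\label{eq:gronwall}
\|g_0\|\le\max_{[0,1]}E\le e^{11N/(1-\alpha)}\big(E(y_0)+N\|g_n\|\big).
\end{equation}

{\it Step 2.} Estimate of $E$ on $J=(a_2,b_2)$.

Fix $\zeta\in C_0^\infty(J)$ with $\zeta\ge0$ and $\int_Jy^{-\alpha}\zeta\df y=1$. At each point of $J$, the vector $F_j$ differs by at most $\int_J|F_j'|\df y$ from its weighted mean
\[
\int_Jy^{-\alpha}\zeta F_j\df y=-\frac1N\int_J\zeta'G_j\df y.
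\]
By \eqref{eq:system}, it follows that $\sup_J|F_j|\le CN\int_J(|G_j|+|G_{j+1}|)\df y$. Therefore
\[
\int_JE\df y\le CN\sum_{j=0}^{n}\int_J|G_j|\df y\le e^{CN}\sum_{j=0}^{n}\|g_j\|_\omega,
\]
where the last inequality is Lemma \ref{lem:trig}, applied to $g_j(\cdot,y)$ for almost every $y\in J$. Since $\|g_n\|_\omega\le\|g_n\|$, averaging \eqref{eq:gronwall} over $y_0\in J$ proves \eqref{eq:ode}.
\end{proof}

\subsection{Averaging in time}

\begin{lemma}\label{lem:step}
Let $c_0=(1-\alpha)/16$. There is a constant $C_0\ge1$, depending only on $\alpha$ and $\omega$, with the following property. If $N\in\N^*$, $4N^{-2}\le\tau\le1$, and $u(t)=S(t)u^0$ with $u^0\in L^2(\Omega)$, then
\begin{equation}\label{eq:step}
e^{-C_0N}\|u(2\tau)\|\le\int_\tau^{2\tau}\|u(t)\|_\omega\df t+e^{-c_0\tau N^{2-\alpha}}\|u^0\|.
\end{equation}
\end{lemma}

\begin{proof}
We treat the low and the high modes in turn.

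{\it Step 1.} The low modes.

Set $h=4N^{-2}$ and $n=\lfloor\tau/h\rfloor\ge1$. Then $nh\le\tau$ and $n\ge\tau N^2/8$. Consider the operators
\[
B=\frac1h\int_0^hS(t)\df t,\qquad R=\frac14\big(I-S(h)\big).
\]
They commute with each other and with $P_N$. Moreover, $B$ maps $L^2(\Omega)$ into $D(\cA)$, and $\cA B=h^{-1}(I-S(h))=N^2R$. Hence Lemma \ref{lem:ode} applies to
\[
g_j=B^{n-j}R^jP_Nu(\tau),\qquad 0\le j\le n.
\]
We estimate the three terms in \eqref{eq:ode}.

First, $h^{-1}\int_0^he^{-\lambda t}\df t\ge e^{-\lambda h}$ for all $\lambda\ge0$. By the spectral theorem,
\[
\|g_0\|\ge\|S(nh)P_Nu(\tau)\|\ge\|P_Nu(2\tau)\|.
\]

Second, $R$ has norm at most $1/2$, so
\[
\|g_n\|\le2^{-n}\|u^0\|\le e^{-\tau N^2/16}\|u^0\|.
\]

Third, the semigroup property gives $g_j=\int P_Nu(\tau+t)\df\nu_j(t)$. Here $\nu_j$ is the convolution of $n-j$ copies of the uniform probability measure on $[0,h]$ and $j$ copies of $\frac14(\delta_0-\delta_h)$. It is supported in $[0,nh]\subseteq[0,\tau]$. If $j<n$, one factor has a density bounded by $1/h$, and the convolution of the others has total variation at most $2^{-j}$. Thus $\nu_j$ has a density of absolute value at most $2^{-j}/h$, and
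\[
\sum_{j=0}^{n-1}\|g_j\|_\omega\le\frac2h\int_\tau^{2\tau}\|P_Nu(t)\|_\omega\df t.
\]

Since $2/h\le N^2$, inequality \eqref{eq:ode} becomes
\begin{equation}\label{eq:low}
\|P_Nu(2\tau)\|\le e^{CN}\Big(\int_\tau^{2\tau}\|P_Nu(t)\|_\omega\df t+e^{-\tau N^2/16}\|u^0\|\Big).
\end{equation}

{\it Step 2.} The high modes.

Put $r=e^{-c_0\tau N^{2-\alpha}}\|u^0\|$, and note that $e^{-\tau N^2/16}\|u^0\|\le r$. Lemma \ref{lem:decay} gives $\|u(t)-P_Nu(t)\|\le r$ for $t\ge\tau$. In particular,
\[
\|u(2\tau)\|\le\|P_Nu(2\tau)\|+r,\qquad \|P_Nu(t)\|_\omega\le\|u(t)\|_\omega+r\quad\text{for }t\ge\tau.
\]
As $\tau\le1$, we deduce from \eqref{eq:low} that $\|u(2\tau)\|\le e^{CN}\big(\int_\tau^{2\tau}\|u(t)\|_\omega\df t+3r\big)$. This implies \eqref{eq:step} with $C_0=C+2$.
\end{proof}

\subsection{Controllability}

\begin{theorem}\label{thm:main}
Let $\alpha\in(0,1)$, let $\omega$ be as in \eqref{eq:omega}, and let $T>0$. For every $\varphi^0\in L^2(\Omega)$, there is a control $f\in L^\infty(\omega\times(0,T))$ for which the solution of \eqref{eq:main} satisfies $\varphi(T)=0$, and
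\begin{equation}\label{eq:cost}
\|f\|_{L^\infty(\omega\times(0,T))}\le K_T\|\varphi^0\|,\qquad K_T=\exp\Big(C\big(1+T^{-\frac1{1-\alpha}}\big)\Big),
\end{equation}
where $C$ depends only on $\alpha$ and $\omega$. In particular, $\|f\|_{L^2(\omega\times(0,T))}\le\sqrt T\,K_T\|\varphi^0\|$.
\end{theorem}

\begin{proof}
We first prove an observability inequality, and then obtain the control by duality.

{\it Step 1.} Observability.

Let $u(t)=S(t)u^0$ with $u^0\in L^2(\Omega)$. For integers $k\ge0$, define
\[
N_k=2^k,\qquad \tau_k=\frac{2C_0}{c_0}N_k^{\alpha-1},\qquad t_k=2\sum_{i\ge k}\tau_i=t_0N_k^{\alpha-1}.
\]
The series converges because $\alpha<1$, and $t_0>1$ depends only on $\alpha$ and $\omega$. Let $k_0$ be the first index with $t_{k_0}\le\min\{T,1\}$. By minimality,
\begin{equation}\label{eq:Nk}
N_{k_0}\le2\Big(\frac{t_0}{\min\{T,1\}}\Big)^{\frac1{1-\alpha}}\le C\big(1+T^{-\frac1{1-\alpha}}\big).
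\end{equation}
For $k\ge k_0$ we have
\[
4N_k^{-2}\le\tau_k\le1,\qquad t_k=t_{k+1}+2\tau_k,\qquad c_0\tau_kN_k^{2-\alpha}=C_0N_{k+1}.
\]
Lemma \ref{lem:step}, with initial datum $u(t_{k+1})$, therefore gives
\[
e^{-C_0N_k}\|u(t_k)\|-e^{-C_0N_{k+1}}\|u(t_{k+1})\|\le\int_{t_{k+1}}^{t_k}\|u(t)\|_\omega\df t.
\]
Sum over $k\ge k_0$. The left-hand side telescopes, and $e^{-C_0N_k}\|u(t_k)\|\le e^{-C_0N_k}\|u^0\|\to0$. Using $\|u(T)\|\le\|u(t_{k_0})\|$ and \eqref{eq:Nk}, we obtain
\begin{equation}\label{eq:obs}
\|S(T)u^0\|\le K_T\int_0^T\!\!\int_\omega|S(t)u^0|\df x\df t\quad\text{for all }u^0\in L^2(\Omega).
\end{equation}

{\it Step 2.} Duality.

As $u^0$ ranges over $L^2(\Omega)$, the restrictions of $S(T-\cdot)u^0$ to $\omega\times(0,T)$ form a subspace of $L^1(\omega\times(0,T))$. By \eqref{eq:obs}, the linear functional
\[
S(T-\cdot)u^0\big|_{\omega\times(0,T)}\longmapsto-(\varphi^0,S(T)u^0)
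\]
is well defined on this subspace and has norm at most $K_T\|\varphi^0\|$. By the Hahn--Banach theorem, it is represented by a function $f\in L^\infty(\omega\times(0,T))$ that satisfies \eqref{eq:cost}. For this control, \eqref{eq:mild} and the self-adjointness of $S(t)$ give
\[
(\varphi(T),u^0)=(\varphi^0,S(T)u^0)+\int_0^T\!\!\int_\omega f(t)\,S(T-t)u^0\df x\df t=0
\]
for every $u^0\in L^2(\Omega)$. Hence $\varphi(T)=0$.
\end{proof}

\begin{remark}
The assumption $\alpha<1$ is used in two ways. It makes $1/w$ integrable in Lemmas \ref{lem:decay} and \ref{lem:ode}. It also makes the decay rate $N^{2-\alpha}$ of the high modes grow faster than the exponent $CN$ in the cost of the low modes, so that $\sum\tau_k<\infty$. The Carleman estimate of \cite{YGZ} gives the larger exponent $CN^{(3-\alpha)/2}$ at this point. Our argument relies on $P_N$ commuting with $\cA$, and so it does not cover the non-separable operators of \cite{LW}.
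\end{remark}

\end{document}
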